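# On the length of formulae for the convex envelope of $x^ny^m$ over boxes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Near the vertex $(1,1)$ of the unit square, the convex envelope of $x^ny^m$, with integers $n,m\ge 2$, is determined by a KKT system whose parametric solution is elementary if $n=m$. We prove that for $n\ne m$ no formula of bounded length exists, even if it may call arbitrary $C^\infty$ functions of one variable, chosen separately for each pair of exponents. If affine operations are free and a product counts as two calls, every exact formula for the envelope, or for the solution of the system, needs $\Omega\big((\log(n+m)/\log\log(n+m))^{1/4}\big)$ calls. The bound holds on every open subset of the square close enough to the vertex. It extends to all boxes which satisfy a tangent plane condition at that vertex.

KEYWORDS: Global Optimization, Convex Envelope, KKT Conditions, Superpositions, Lower Bounds.

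## 1 Introduction

The convex envelope $conv_{f,P}$ of a function $f$ over a polytope $P$ is the largest convex function which does not exceed $f$ on $P$. Its values are usually certified as follows. If an affine function $\ell$ satisfies $\ell\le f$ on $P$ and agrees with $f$ at $\mathbf x_1,\dots,\mathbf x_r\in P$, then

$$conv_{f,P}(\mathbf x)=\ell(\mathbf x)\qquad \forall\,\mathbf x\in chull\{\mathbf x_1,\dots,\mathbf x_r\}. \tag{1}$$

Much work has gone into turning (1) into explicit formulae. These are known for the bilinear function over boxes [20] and polygons [8, 17, 18], for piecewise linear-quadratic functions [11], for certain products of convex and component-wise concave functions [12], and for certain ray-concave functions [2]. For a large class of bivariate functions with indefinite Hessian, the envelope can be evaluated by solving a small convex problem [19]. Locatelli [18] solves the KKT system of that problem parametrically. For $x^ny^m$ over a box he subdivides the box into cells, and one type of cell resists: the one generated by two adjacent edges. There the solution is explicit for $n=m$ (see also [16]) and is left implicit for $n\neq m$ [18, Section 5.4].

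We show that this gap cannot be closed by formulae of bounded length, under a very generous notion of formula. A formula may use affine operations and any smooth functions of one variable. Thus it may use products, radicals, univariate special functions, and inverses of univariate polynomials of any degree. For $n=m$ one such function suffices. For all distinct integers $n,m\ge2$, and all boxes satisfying Assumption 2.1 below, the number required is at least of order $(\log(n+m)/\log\log(n+m))^{1/4}$.

This notion of formula comes from Hilbert's thirteenth problem. Some regularity is necessary, since by Kolmogorov's theorem [14] fifteen continuous univariate functions represent any continuous function on a box. With analytic functions, there are transcendental functions which have no formula at all. Ostrowski [21] gave an example, and Stepanova [23] gave differentially algebraic ones, within Beloshapka's theory of analytic complexity [3]. Our envelope is algebraic, and less is known in that case: exhibiting an algebraic function which cannot be built from univariate algebraic functions and arithmetic operations is a long-standing problem [5, Problem 1.13]. We do not solve that problem. We bound the length of formulae for an explicit family of bivariate algebraic functions, and we know of no earlier bound of this kind for a convex envelope.

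The plan of the paper is the following. Section 2 describes the envelope near a vertex and defines formulae. Section 3 gives two lower bounds on the algebraic degree of solutions of the KKT system. Section 4 replaces a formula by a "generic" one, in which the relevant algebraic degrees are bounded in terms of the length alone. This is possible because, once the KKT system is differentiated, $n$ and $m$ occur only as coefficients. Section 5 compares the bounds. The combination of prolongation and Bézout's inequality used in Section 4 goes back to Hrushovski and Pillay [10], and singly exponential bounds for ordinary differential equations are due to Binyamini [4]. Our construction of commuting derivations is in the spirit of Pierce [22].

## 2 The envelope near a vertex and its formulae

Let $f(x,y)=x^ny^m$. We consider boxes with positive upper bounds, and we rescale the variables so that both upper bounds are equal to 1.

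**Assumption 2.1** *The exponents $n,m\ge 2$ are integers, $\mathcal B=[l_x,1]\times[l_y,1]$ with $l_x,l_y<1$, and*

$$x^ny^m>1+n(x-1)+m(y-1)\qquad\forall (x,y)\in\mathcal B\setminus\{(1,1)\}.$$

Note that $x^ny^m\ge x^n+y^m-1$ whenever $x^n,y^m\le1$. By Bernoulli's inequality, the assumption therefore holds for every box in the nonnegative orthant.

It also holds in the case treated in [18, Section 5], where $n,m$ are odd, $l_x,l_y<0$, and the two edges through $(1,1)$ have nondegenerate subsegments $\tilde e_1,\tilde e_2$. For the first edge this means $l_x^n>1+n(l_x-1)$. By concavity of $x^n$ on $[l_x,0]$, the inequality $x^n>1+n(x-1)$ then holds on all of $[l_x,1)$. The same applies to $y$.

Throughout the paper we set

$$X=1-x,\qquad Y=1-y,\qquad P_n(s)=ns^{n-1}-(n-1)s^n .$$

With contact points $(s,1)$ and $(1,t)$, system (44) of [18] reads

$$\lambda s+(1-\lambda)=x,\qquad \lambda+(1-\lambda)t=y,\qquad P_n(s)=P_m(t). \tag{2}$$

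The following description is essentially that of [18]. We prove it for completeness.

**Observation 2.1** *For $X,Y>0$ with $X+Y<1$, system (2) has a unique solution $(\lambda,s,t)\in(0,1)^3$, which is analytic in $(x,y)$. Under Assumption 2.1 there is $\varepsilon\in(0,1]$ such that, on the triangle $T=\{X,Y>0,\ X+Y<\varepsilon\}$, the function $z=conv_{f,\mathcal B}$ satisfies*

$$z=\lambda s^n+(1-\lambda)t^m,\qquad z_x=a:=ns^{n-1},\qquad z_y=b:=mt^{m-1}.$$

*For $\mathcal B=[0,1]^2$ one can take $\varepsilon=1$.*

*Proof.* Since $P_n'(s)=n(n-1)s^{n-2}(1-s)$, the last equation in (2) defines an increasing analytic bijection $t=\tau(s)$ of $(0,1)$. The other two equations amount to

$$\lambda=\frac X{1-s},\qquad \frac{X}{1-s}+\frac{Y}{1-\tau(s)}=1 .$$

The sum has positive derivative in $s$ and increases from $X+Y$ to $+\infty$. This proves the first statement. It also shows that $s,t\to1$ as $(X,Y)\to(0,0)$.

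Let $\ell_s(\chi,\gamma)=P_n(s)+a(\chi-1)+b(\gamma-1)$. Along $\gamma=1$ this is the tangent to $\chi^n$ at $s$, and along $\chi=1$ it is the tangent to $\gamma^m$ at $t$. So $\ell_s\le f$ on these two edges of $[0,1]^2$. On the edge $\chi=0$ we have $\ell_s(0,\gamma)\le\ell_s(0,1)\le0$, and the edge $\gamma=0$ is similar. The Hessian of $f$ is indefinite in the open square, so $f-\ell_s$ has no interior minimum. Hence $\ell_s\le f$ on $[0,1]^2$.

As $s\to1$, $\ell_s$ tends to the tangent plane of $f$ at $(1,1)$. The closure of $\mathcal B\setminus[0,1]^2$ is compact and does not contain $(1,1)$. So for $s$ close to 1, Assumption 2.1 gives $\ell_s\le f$ on $\mathcal B$, and both contact points lie in $\mathcal B$. Now (1) gives the value of $z$. Since $z$ is differentiable and supported by $\ell_s$, its gradient is $(a,b)$. □

**Definition 2.1** *A formula of length $k$ on a nonempty open set $O\subseteq\mathbb R^2$ is a sequence of functions*

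$$w_i=F_i(v_i),\qquad i=1,\dots,k,$$

*where $v_i$ is an affine function, with real coefficients, of $x,y,w_1,\dots,w_{i-1}$, and $F_i$ is a $C^\infty$ function on an open subset of $\mathbb R$ containing $v_i(O)$. The formula represents every affine function of $x,y,w_1,\dots,w_k$.*

A reciprocal costs one step, and a product costs two, since $4uv=(u+v)^2-(u-v)^2$. The coefficients and the functions $F_i$ may depend on $n$, $m$ and $\mathcal B$ in any way. As $O$ may be arbitrarily small, our bound applies to each full-dimensional piece of a piecewise description of $z$ on $T$. For $n=m$ we have $z=(x+y-1)^n$ on $T$, which is a formula of length one.

**From now on Assumption 2.1 holds and $n\ne m$.** It is convenient to work with

$$p=\frac1{1-s},\qquad q=\frac1{1-t}.$$

**Observation 2.2** *If one of $z,\lambda,a,b$ is represented by a formula of length $k$ on $O\subseteq T$, then $p$ is the last term of a formula of length at most $6k+6$ on $O$.*

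*Proof.* Consider $z$ first. For each $i$, one further step gives $F_i'(v_i)$, and two products give the partial derivatives of $w_i$. Thus $6k$ steps represent $z,z_x,z_y$. From $z=P_n(s)-aX-bY$ and $P_n(s)=a\,(1-\frac{n-1}{n}s)$ we get

$$s=\frac n{n-1}\Big(x-\frac{z+Yz_y}{z_x}\Big).$$

This takes five steps, and one more gives $p$.

In the other cases, $p$ is a smooth function of $a$; it is obtained from $\lambda$ in three steps, as $\exp(\log\lambda-\log X)$; and $\lambda=1-Yq$ is obtained from $b$ in three steps. □

In the new variables, (2) becomes

$$Xp+Yq=1,\qquad Q_n(p)=Q_m(q),\qquad\text{where}\quad Q_n(p)=\frac{(p-1)^{n-1}(p+n-1)}{p^n}. \tag{3}$$

A direct computation gives

$$\frac{Q_n'(p)}{Q_n(p)}=\frac1{g_n(p)},\qquad\text{where}\quad g_n(p)=\frac{p(p-1)(p+n-1)}{n(n-1)} .$$

Let $\partial_1,\partial_2$ denote differentiation with respect to $X,Y$. Then

$$g_m(q)\,\partial_\nu p=g_n(p)\,\partial_\nu q\quad(\nu=1,2),\qquad q=\frac{1-Xp}{Y}. \tag{4}$$

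The degrees of these equations do not depend on $n$ and $m$.

## 3 Degrees of solutions of the KKT system

### 3.1 The degree over the rational functions

**Observation 3.1** *The function $p$ is algebraic of degree $n+m-2$ over $\mathbb C(X,Y)$.*

*Proof.* We first show that $\Pi=P_n(s)-P_m(t)$ is irreducible over $\mathbb C$. Its Newton polygon has edge vectors

$$(1,0),\qquad(-n,m),\qquad(0,-1),\qquad(n-1,1-m).$$

If $\Pi=\Pi_1\Pi_2$, this polygon is the Minkowski sum of the Newton polygons of the factors (see [7]). The primitive edge $(1,0)$ belongs entirely to one summand, say that of $\Pi_2$. The edge vectors of the other summand add up to zero, so

$$\theta_1(-n,m)+\theta_2(0,-1)+\theta_3(n-1,1-m)=0,\qquad\theta_1,\theta_3\in[0,1],\quad\theta_2\in\{0,1\}.$$

This gives $\theta_3=\theta_2\,n/(n-m)$. Since $n/(n-m)\notin[0,1]$, all the $\theta_j$ vanish. Thus $\Pi_1$ is a monomial. It is constant, because neither $s$ nor $t$ divides $\Pi$.

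Up to a factor $p^nq^m$, the polynomial

$$\Psi(p,q)=(p-1)^{n-1}(p+n-1)\,q^m-(q-1)^{m-1}(q+m-1)\,p^n$$

is $\Pi$ written in the coordinates $p,q$. It is divisible by neither $p$ nor $q$, so it is irreducible. Since

$$(p-1)^{n-1}(p+n-1)=p^n-\tbinom n2p^{n-2}+\cdots,$$

its total degree is $n+m-2$.

The surface $\Sigma=\{\Psi=0,\ Xp+Yq=1\}\subset\mathbb C^4$ is a bundle of lines over an irreducible curve, hence it is irreducible. Its projection to the $(X,Y)$-plane has degree $n+m-2$, the number of points in which a general line meets the curve. The graph of our real solution is Zariski dense in $\Sigma$, since its projection is Zariski dense in the plane. So $\mathbb C(X,Y,p)=\mathbb C(X,Y,p,q)$ is the function field of $\Sigma$. □

**Corollary 3.1** *On $T$, the envelope is expressible by radicals over $\mathbb C(x,y)$ if and only if $n+m\le6$.*

*Proof.* Clearly $z\in\mathbb C(X,Y,p)$. The derivatives of the algebraic function $z$ lie in $\mathbb C(X,Y,z)$, so the proof of Observation 2.2 shows that the two fields coincide. The Galois group is thus the monodromy group of the general line section of the curve $\Psi=0$. For an irreducible complex plane curve of degree $d$, this group is $S_d$ [1, Chapter III, §1]. □

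For instance, for $x^3y^5$ we have $\Psi=(2-3p)q^5+(10q^3-20q^2+15q-4)p^3$, and the group is $S_6$.

The degree and the Galois group alone give no bound on the length of a formula. A root of $u^d+xu+y=0$ has degree $d$ and group $S_d$. Yet locally it is $y/x$ times a univariate function of $y^{d-1}/x^d$, so it has a formula whose length does not depend on $d$. We need a further property of (4).

### 3.2 The degree over first integrals

In this subsection $p$ is an element of an abstract field, and $q=(1-Xp)/Y$. All derivations in the paper are $\mathbb C$-linear.

**Observation 3.2** *Let $\mathbb C(X,Y)\subseteq K\subseteq M$ be fields, and let $\xi$ be a derivation of $M$ with $\xi K\subseteq K$ and $(\xi X,\xi Y)\ne(0,0)$. Let $C=\{c\in M:\xi c=0\}$. Suppose that $p\in M$ is transcendental over $K$ and that*

$$g_m(q)\,\xi p=g_n(p)\,\xi q .$$

*Then $p$ is not a root of any nonzero polynomial of degree less than $n+m$ over $K(C)$.*

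*Proof.* Derivations extend uniquely to algebraic extensions, so we may assume that $K$ and $M$ are algebraically closed. Let

$$U=\frac{Q_n(p)}{Q_m(q)}=\frac{(p-1)^{n-1}(p+n-1)\,q^m}{p^n\,(q-1)^{m-1}(q+m-1)}\in K(p).$$

By hypothesis $\xi U=0$. As a rational function of $p$, $U$ has its zeros and poles at the six distinct points

$$0,\quad 1,\quad 1-n,\quad \frac1X,\quad\frac{1-Y}X,\quad\frac{1+(m-1)Y}X. \tag{5}$$

The zeros have multiplicities $1,n-1,m$, and the poles have multiplicities $1,m-1,n$. In particular $[K(p):K(U)]=n+m$.

*Step 1: $\xi p$ belongs to $K(p)$ but not to $K[p]$.* Applying $\xi$ to $Xp+Yq=1$ and using the hypothesis, we get

$$\xi p=-\frac{g_n(p)\,(p\,\xi X+q\,\xi Y)}{Xg_n(p)+Yg_m(q)} .$$

The denominator is a cubic in $p$, with leading coefficient

$$\frac X{n(n-1)}-\frac{X^3}{m(m-1)Y^2}\ne0 .$$

It is coprime to $g_n(p)$, since the points (5) are distinct. The factor $p\,\xi X+q\,\xi Y$ has degree at most one, and it is nonzero because $p,q$ are linearly independent over $K$. So the denominator does not divide the numerator.

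*Step 2: no field lies strictly between $K(U)$ and $K(p)$.* Otherwise, by Lüroth's theorem, $U=H\circ W$ for rational functions $H,W$ of degree at least two. Let $d=\deg W$. Since $U$ has a simple zero and a simple pole, so does $H$. Hence $H$ has at least two distinct zeros and two distinct poles on the projective line.

By the Riemann–Hurwitz formula, four points have at least $4d-(2d-2)$ preimages under $W$. Thus $2d+2\le6$, that is, $d=2$. A simple zero of $U$ is an unramified point of $W$, so the other point of its fibre is a second simple zero of $U$. This forces $n=2$. The same argument for the poles forces $m=2$, contradicting $n\ne m$.

*Step 3: $C\cap K(p)\subseteq K(U)$.* Suppose that $W\in C\cap K(p)$ and $W\notin K(U)$. By Step 2, $K(U,W)=K(p)$. Let $\Phi$ be the irreducible polynomial over $K$ with $\Phi(U,W)=0$, scaled so that one coefficient is 1. Applying $\xi$ to its coefficients gives another relation between $U$ and $W$. This relation is a scalar multiple of $\Phi$ in which one monomial of $\Phi$ is missing, so it is zero.

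Thus the curve $\Phi=0$ is defined over the algebraically closed field $C_0=C\cap K$. It has genus zero, since its function field over $K$ is $K(p)$. Therefore $C_0(U,W)=C_0(W_0)$ for some $W_0\in C$. Then $K(W_0)=K(p)$, so $W_0$ is a fractional linear function of $p$ over $K$. The equation $\xi W_0=0$ now expresses $\xi p$ as a polynomial in $p$ of degree at most two, contradicting Step 1. (This is the classical reduction to a Riccati equation, going back to Fuchs and Painlevé.)

*Step 4.* Let $(e_l)$ be a basis of $C$ over $C\cap K(p)$. The $e_l$ remain linearly independent over $K(p)$, a standard fact [13, Chapter II]. Indeed, take a shortest relation, with one coefficient equal to 1. Applying $\xi$ gives a shorter one, so all its coefficients lie in $C\cap K(p)$, which is impossible.

Now suppose that $\sum_{j<n+m}c_jp^j=0$ with $c_j\in K(C)$. After clearing denominators, Step 3 allows us to write $c_j=\sum_lc_{jl}e_l$ with $c_{jl}\in K(U)$. Then $\sum_jc_{jl}p^j=0$ for every $l$. Since $[K(p):K(U)]=n+m$, all the $c_{jl}$ vanish. □

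## 4 From a formula to a field with small degrees

In this section the real function $p$ is the last term $w_k$ of a formula of length $k$. After shrinking $O$, each $v_i$ either is constant or has a nowhere vanishing gradient. Constant steps can be deleted, and the last step is not one of them. So we assume that no gradient vanishes.

Let $A$ be the polynomial ring over $\mathbb C$ in $X,Y$ and variables $w_{i,j}$, for $1\le i\le k$ and $j\ge0$. The variable $w_{i,j}$ stands for $F_i^{(j)}(v_i)$. Let $A_r$ be the subring in which $j\le r$. We regard $v_i$ as an element of $A_0$, by writing $w_{l,0}$ for $w_l$.

Extend $\partial/\partial X$ and $\partial/\partial Y$ to derivations $D_1,D_2$ of $A$, by induction on $i$:

$$D_\nu w_{i,j}=w_{i,j+1}\,D_\nu v_i. \tag{6}$$

The same induction shows that $D_1D_2=D_2D_1$, that $D_\nu v_i\in A_1$, and that (6) has degree at most $k$. In particular $D_\nu A_r\subseteq A_{r+1}$.

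Fix a point of $O$, and map $X$, $Y$, $w_{i,j}$ to the formal Taylor series of $X$, $Y$, $F_i^{(j)}(v_i)$ at that point. This homomorphism commutes with differentiation and takes values in an integral domain. Its kernel $\mathfrak a$ is therefore a prime ideal, and

$$D_\nu\mathfrak a\subseteq\mathfrak a,\qquad \mathfrak a\cap\mathbb C[X,Y]=0,\qquad \{D_1v_i,D_2v_i\}\not\subseteq\mathfrak a\quad\forall i.$$

Multiplying (4) by $Y^3$, and writing $w_{k,0}$ for $p$ and $D_\nu$ for $\partial_\nu$, we obtain polynomials $E_1,E_2\in\mathfrak a\cap A_1$ of degree at most $k+6$. Finally, let

$$R=k+2,\qquad N=(k+1)(k+2),\qquad\delta=N^{2N+3}.$$

Note that $A_R$ has $N\ge6$ variables.

The relations in $\mathfrak a$ can have arbitrarily large degree, because the $F_i$ are arbitrary. We will keep only some of them.

### 4.1 A prime ideal with equations of small degree

We say that elements $h_l$ of a prime ideal $\mathfrak p$ are *local generators* of $\mathfrak p$ if they generate the maximal ideal of the localization at $\mathfrak p$. In Appendix A we show that, in $N$ variables, every minimal prime of an ideal generated in degree at most $d$ has local generators of degree at most $Nd$.

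**Observation 4.1** *There is a prime ideal $\mathfrak p\subset A_R$, with local generators of degree at most $\delta$, such that $E_1,E_2\in\mathfrak p\subseteq\mathfrak a$ and*

$$D_\nu(\mathfrak p\cap A_{R-1})\subseteq\mathfrak p,\qquad\nu=1,2. \tag{7}$$

*Proof.* We maintain an ideal $I\subseteq\mathfrak a\cap A_R$ generated in degree at most $d$. We start from $I=(E_1,E_2)$ and $d=N^2$.

Let $\mathfrak p\subseteq\mathfrak a$ be a minimal prime of $I$, with local generators $h_l$ of degree at most $Nd$. Let $L$ be the fraction field of $A_R/\mathfrak p$. Suppose that (7) fails for some $\nu$. Write

$$D_\nu h_l=\beta_l+\sum_{i=1}^kG_{li}\,D_\nu w_{i,R},\qquad G_{li}=\frac{\partial h_l}{\partial w_{i,R}}. \tag{8}$$

Here $\beta_l\in A_R$ collects the contributions of the variables of $A_{R-1}$, and has degree at most $Nd+k$. Let $\rho\le k$ be the rank of $G$ modulo $\mathfrak p$.

The system $\beta+G\theta=0$ has no solution $\theta\in L^k$. Otherwise, consider the derivation $A_R\to L$ which agrees with $D_\nu$ on $A_{R-1}$ and sends $w_{i,R}$ to $\theta_i$. It would vanish on the $h_l$, hence on $\mathfrak p$, and (7) would hold for this $\nu$. Therefore some minor $\Delta$ of order $\rho+1$ of the matrix $(G\,|\,\beta)$ is not in $\mathfrak p$.

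On the other hand, $\Delta\in\mathfrak a$. Indeed, $D_\nu h_l\in\mathfrak a$, so by (8) the column $\beta$ is a combination of the columns of $G$ modulo $\mathfrak a$. Moreover, $G$ has rank at most $\rho$ modulo $\mathfrak a$, since $\mathfrak p\subseteq\mathfrak a$. We also have

$$\deg\Delta\le(k+1)(Nd+k)\le N^2d .$$

If some minimal prime of $I$ contained in $\mathfrak a$ satisfies (7), we stop. Otherwise, we add to $I$ one minor $\Delta$ for each of these primes, and we replace $d$ by $N^2d$. This strictly increases the least height of a prime between $I$ and $\mathfrak a\cap A_R$, so it happens at most $N$ times. At the end $d\le N^{2N+2}$, and $Nd\le\delta$. □

### 4.2 Commuting derivations

Fix $\mathfrak p$ and its local generators $h_l$ as in Observation 4.1. Let $L$ be the fraction field of $A_R/\mathfrak p$, and let $L_r\subseteq L$ be the subfield generated by $A_r$. We use the same symbol for a polynomial and its class. By (7), $D_\nu$ induces a derivation $L_{R-1}\to L$.

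**Observation 4.2** *There are derivations $\partial_1,\partial_2$ of $L$, and a field $M$ with $L_1\subseteq M\subseteq L$, such that:*

- *$\partial_\nu=D_\nu$ on $L_1$;*
- *$\partial_1,\partial_2$ map $M$ into itself and commute on $M$;*
- *there is a polynomial $J\notin\mathfrak p$ of degree at most $e=N\delta+k$ such that, for every variable $\omega$ of $A_R$, $J\,\partial_\nu\omega$ is the class of a polynomial of degree at most $e$.*

*Proof.* Order the variables: first $X,Y$, then the $w_{i,j}$ by increasing $j$ and, for equal $j$, by increasing $i$. Call a variable *free* if its class is transcendental over the field generated by the earlier ones. The free variables of $A_r$ form a transcendence basis of $L_r$.

We claim that if $1\le j<R$ and $w_{i,j}$ is not free, then neither is $w_{i,j+1}$. Choose $\nu$ with $D_\nu v_i\ne0$ in $L$. Apply $D_\nu$ to the minimal equation of $w_{i,j}$ over the earlier variables. This expresses $w_{i,j+1}D_\nu v_i$ rationally through $w_{i,j}$, the earlier variables, and their derivatives. By (6), all of these involve only variables which precede $w_{i,j+1}$, and so does $D_\nu v_i$. The claim follows.

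The sets $S_j=\{i: w_{i,j}\text{ is free}\}$, for $j=1,\dots,k+2$, thus form a nonincreasing chain of subsets of $\{1,\dots,k\}$. Hence $S_{r-1}=S_r$ for some $r$ with $2\le r\le R$. Let $M=L_r$, and define $\partial_\nu$ by its values on the free variables:

$$\partial_\nu\omega=D_\nu\omega\quad\text{if }\omega\in A_{r-1},\qquad\partial_\nu\omega=0\quad\text{otherwise}.$$

Then $\partial_\nu=D_\nu$ on $L_{r-1}$, since they agree on a transcendence basis. Also $\partial_\nu M\subseteq M$, since $\partial_\nu$ maps a transcendence basis of $M$ into $M$.

It is enough to check commutativity on the free variables $\omega$ of $A_r$.

- If $\omega\in A_{r-2}$, then $\partial_1\partial_2\omega=D_1D_2\omega$.
- If $\omega=w_{i,r-1}$, then $w_{i,r}$ is free as well, so its derivatives vanish. Hence $\partial_1\partial_2\omega=w_{i,r}D_1D_2v_i$.
- If $\omega=w_{i,r}$, then $\partial_1\partial_2\omega=0$.

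In each case, exchanging the two derivations gives the same result.

Finally, the $dh_l$ span the linear relations among the differentials of the variables in $L$, and the differentials of the free variables form a basis. So the Jacobian matrix of the $h_l$ with respect to the other variables has full column rank over $L$. Let $J$ be a nonzero maximal minor. The degree bounds follow by solving the equations $\partial_\nu h_l=0$ with Cramer's rule. □

### 4.3 The degree bound

For $i=0,\dots,k$, let $K_i$ be the subfield of $M$ generated over $\mathbb C(X,Y)$ by $w_{1,0},\dots,w_{i,0}$ and all their derivatives under $\partial_1,\partial_2$.

**Observation 4.3** *Every element of $M$ which is algebraic over $K_i$ has degree at most $N^{3N^2}$ over $K_i$.*

*Proof.* Let $K_{i,j}$ be the subfield obtained by using only derivatives of order at most $j$. If $K_{i,j+1}$ is algebraic over $K_{i,j}$, then the algebraic closure of $K_{i,j}$ in $M$ is stable under both derivations, so it contains $K_i$. The transcendence degree of $M$ is at most $N$. Hence $K_i$ is algebraic over $K_{i,N}$.

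By Observation 4.2 and induction, a derivative of order $j$ of a variable has the form $H/J^{2j}$, with $\deg H\le2je+1$. Therefore $K_i$ has a transcendence basis $\mathcal T$ consisting of quotients of polynomials of degree at most

$$d^*=2Ne+1\le N^{2N+6}.$$

Complete $\mathcal T$ with variables to a transcendence basis $\mathcal T'$ of $L$.

The degree $[L:\mathbb C(\mathcal T')]$ is the number of points in a general fibre of the rational map defined by $\mathcal T'$ on the variety of $\mathfrak p$. These points are isolated solutions of a polynomial system, made up of the equations $h_l=0$ and the equations of the fibre with denominators cleared. By Bézout's inequality [6, 9], a system of equations of degree at most $d^*$ in $\mathbb C^N$ has at most $(d^*)^N$ isolated solutions. Since $N\ge6$, we get

$$[L:\mathbb C(\mathcal T')]\le (d^*)^N\le N^{3N^2}.$$

An element algebraic over $K_i$ is algebraic over $\mathbb C(\mathcal T)$. Its degree over $K_i$ is at most its degree over $\mathbb C(\mathcal T)$, which equals its degree over the purely transcendental extension $\mathbb C(\mathcal T')$. □

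## 5 The lower bound

**Theorem 5.1** *Let Assumption 2.1 hold, and let $n\ne m$. Suppose that $conv_{f,\mathcal B}$, or one of the components $\lambda,a,b$ of the KKT solution, is represented by a formula of length $k$ on some nonempty open subset of $T$. Then*

$$n+m-2\le(6k+8)^{6(6k+8)^4}. \tag{9}$$

*In particular, there are absolute constants $c,n_0>0$ such that, whenever $n+m\ge n_0$,*

$$k\ge c\left(\frac{\log(n+m)}{\log\log(n+m)}\right)^{1/4}.$$

*Proof.* By Observation 2.2, Section 4 applies to a formula of some length $k'\le6k+6$. Thus $N=(k'+1)(k'+2)\le(6k+8)^2$. Let $\tilde p\in M$ be the class of $w_{k',0}$. It satisfies (4), because $E_1,E_2\in\mathfrak p$.

Since $\tilde p\in K_{k'}$, there is a least index $i$ such that $\tilde p$ is algebraic over $K_i$. Let $d$ be its degree over $K_i$. By Observation 4.3, $d\le N^{3N^2}$. So (9) follows once we prove that $d\ge n+m-2$.

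*Case $i=0$.* After clearing denominators, the minimal equation of $\tilde p$ is a nonzero polynomial in $X,Y,w_{k',0}$ which belongs to $\mathfrak p\subseteq\mathfrak a$. It is therefore satisfied by the Taylor series of $p$, and hence by the analytic function $p$ itself. By Observation 3.1, $d\ge n+m-2$.

*Case $i\ge1$.* Now $\tilde p$ is transcendental over $K_{i-1}$. Consider the derivation

$$\xi=(\partial_2v_i)\,\partial_1-(\partial_1v_i)\,\partial_2$$

of $M$, and let $C$ be its kernel. Since $v_i\in K_{i-1}$, we have $\xi K_{i-1}\subseteq K_{i-1}$. Since $\mathfrak p\subseteq\mathfrak a$, we have $(\xi X,\xi Y)\ne(0,0)$. By (6), $w_{i,0}\in C$.

Let $u\in C$. Then there is $u'\in M$ with $\partial_\nu u=u'\,\partial_\nu v_i$ for $\nu=1,2$. The identity $\partial_1\partial_2u=\partial_2\partial_1u$ gives $\xi u'=0$. Hence the field $K_{i-1}(C)$ is stable under $\partial_1,\partial_2$. It contains $w_{i,0}$, so it contains $K_i$.

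Equations (4) imply the corresponding equation for $\xi$. Observation 3.2, applied to $\tilde p$ with $K=K_{i-1}$, now gives $d\ge n+m$.

The last statement follows by taking logarithms in (9). □

## 6 Conclusions

For integers $n,m\ge2$ and boxes satisfying Assumption 2.1, the envelope of $x^ny^m$ near the vertex $(1,1)$ needs one univariate function when $n=m$. When $n\ne m$, the number of smooth univariate functions it needs tends to infinity with $n+m$. Hence the explicit solution in [18] has no extension of bounded length to any infinite family of pairs of distinct exponents. This concerns exact formulae only: numerically, (2) is a single monotone equation and is easy to solve.

The constants in (9) are large, so the bound is asymptotic, and we have no reason to think that the exponent $1/4$ is optimal. For a fixed pair such as $(3,5)$, Corollary 3.1 excludes radicals, but we do not know whether some formula in the sense of Definition 2.1 exists.

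## A Local generators of a minimal prime

The following statement keeps the degrees in Observation 4.1 singly exponential. It is a standard application of multiplier ideals.

**Observation A.1** *Let $I$ be an ideal of a polynomial ring in $N$ variables over $\mathbb C$, generated in degree at most $d$. Then every minimal prime $\mathfrak p$ of $I$ has local generators of degree at most $Nd$.*

*Proof.* We may assume $I\ne0$. Homogenize the generators to degree $d$, and let $\mathcal I$ be the ideal sheaf they generate on $\mathbb P^N$. The closure $V$ of the variety of $\mathfrak p$ is a component of the zero set of $\mathcal I$.

Take a log resolution $\mu:Z\to\mathbb P^N$ of $\mathcal I$ which dominates the blow-up of $V$. Write

$$\mathcal I\mathcal O_Z=\mathcal O_Z\Big(-\sum_j r_j\Gamma_j\Big),\qquad K_{Z/\mathbb P^N}=\sum_j \kappa_j\Gamma_j,$$

with prime divisors $\Gamma_j$. For rational $c>0$, the multiplier ideal is

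$$\mathcal J_c=\mu_*\mathcal O_Z\Big(\sum_j(\kappa_j-\lfloor cr_j\rfloor)\Gamma_j\Big).$$

We use two published results.

- *Nadel vanishing* [15, Section 9.4]: since $\mathcal I(d)$ is globally generated, $H^i(\mathbb P^N,\mathcal J_c(l))=0$ whenever $i>0$ and $l+N+1>cd$.
- *Mumford's theorem* [15, Section 1.8]: if a coherent sheaf $\mathcal F$ on $\mathbb P^N$ satisfies $H^i(\mathcal F(l-i))=0$ for all $i>0$, then $\mathcal F(l)$ is globally generated.

The stalk of $\mathcal J_c$ at the generic point of $V$ is defined by the conditions

$$\operatorname{ord}_{\Gamma_j}h\ge\lfloor cr_j\rfloor-\kappa_j,$$

for those $j$ with $r_j>0$ and $\mu(\Gamma_j)\supseteq V$. For such $j$ we have $\mu(\Gamma_j)=V$, because $V$ is a component of the zero set of $\mathcal I$. Let $c$ be the minimum of $(\kappa_j+1)/r_j$ over these $j$. The divisor arising from the blow-up of $V$ has $\kappa_j+1=\operatorname{codim}V$, so $c\le N$.

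For this $c$, every right-hand side above is at most 1, and at least one equals 1. Hence the stalk is exactly the maximal ideal. By the two quoted results, $\mathcal J_c(Nd)$ is globally generated. Its sections, dehomogenized, are the required local generators. □
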